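# A Short Proof of the Characterization of Non-Uniform Multiclass Learning with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Wang characterized the hypothesis classes that are non-uniformly learnable from bandit feedback. In the online model, they are the countable unions of classes of finite bandit Littlestone dimension. In the PAC model, they are the countable unions of classes of finite Natarajan dimension and finite effective label space. We give a short, self-contained proof of both characterizations, in the realizable and agnostic settings. Our online argument makes no use of full-supervision learning theory. A single run of exponential weights turns any deterministic realizable bandit learner into an agnostic one, and a direct induction proves the converse. The regret against each fixed hypothesis is $O(\sqrt T\log T)$. In the PAC model, the learner collects finitely many candidates from unlabeled data and tries each in turn.

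## 1 Introduction

Some hypotheses take longer to learn than others. The non-uniform framework of Benedek and Itai [1988] allows for this: a guarantee may depend on the target hypothesis, although it must hold for every distribution or sequence of instances.

Hanneke, Shaeiri, and Wang [2025], henceforth HSW, studied this framework under bandit feedback, where the learner guesses a label and hears only whether the guess was right. They showed that a class is learnable exactly when it is a countable union of uniformly learnable classes. Their proof builds on the uniform theorems of Daniely et al. [2011] and Raman et al. [2024], which in turn pass through learning with full supervision. This suggests a question:

*Can the characterization be proved directly in the bandit model?*

We show that it can, without invoking any earlier learnability theorem or regret bound. The proof of HSW is the only earlier one we know, and we simplify it in three places.

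- **Agnostic online upper bound.** The earlier route relabels the class over a finite alphabet, builds experts from a full-supervision learner, and applies EXP4. It then compares two dimensions and restarts on growing unions with a doubling trick. We run EXP4 once, and the realizable bandit learner supplies both the experts and the candidate labels.
- **Online lower bound.** The earlier route bounds the ordinary Littlestone dimension and then uses a theorem on the price of bandit feedback [Auer and Long, 1999, Daniely and Helbertal, 2013]. We bound the bandit dimension directly.
- **PAC upper bound.** We need neither the uniform bandit PAC theorem nor a bound on the Natarajan dimension of a union. Playing a candidate reveals its loss, so the learner never has to recover true labels.

### 1.1 Overview of the Main Results

Throughout, $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty, $\mathcal Y$ may be infinite, and feedback is bandit feedback unless stated otherwise. Definitions are in Section 3.

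#### 1.1.1 Non-Uniform Multiclass Online Learning

The first result contains Theorems 1.1 and 1.2 of HSW.

**Theorem 1.1.** *The following are equivalent.*

- *(a) $\mathcal H$ is a countable union of classes of finite bandit Littlestone dimension.*
- *(b) $\mathcal H$ is realizably non-uniformly online learnable by a deterministic learner.*
- *(c) $\mathcal H$ is realizably non-uniformly online learnable by a randomized learner.*
- *(d) $\mathcal H$ is agnostically non-uniformly online learnable.*

*Moreover, a deterministic learner with mistake bounds $M(h)$ yields a learner whose expected regret against every $h\in\mathcal H$, at every time $T$, is at most*
$$2^{M(h)}+M(h)+(M(h)+2)\sqrt T\log_2(2T).\tag{1}$$

Only $T\ge2^{M(h)}$ is of interest in (1), and there the last term is at most $2\sqrt T\log_2^2(2T)$. Thus we also recover the rate obtained by HSW, which is $O(\sqrt T\log^{5/2}T)$ plus a constant depending on $h$.

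#### 1.1.2 Non-Uniform Multiclass PAC Learning

The second result is Theorem 1.3 of HSW.

**Theorem 1.2.** *The following are equivalent.*

- *(a) $\mathcal H$ is a countable union of classes of finite Natarajan dimension and finite effective label space.*
- *(b) $\mathcal H$ is realizably non-uniformly PAC learnable.*
- *(c) $\mathcal H$ is agnostically non-uniformly PAC learnable.*

#### 1.1.3 Examples

HSW also separate bandit feedback from full supervision. For completeness, Appendix A derives this from Theorem 1.2, using a small variant of their example.

## 2 Related Work

**PAC Learning.** Sorting hypotheses by how quickly they are learned is the method of Benedek and Itai [1988]. We use it in both lower bounds, as HSW do. Our PAC learner follows the cover-then-select scheme of Hopkins et al. [2022]. Covers built from unlabeled data are also used with bandit feedback by Hanneke et al. [2026b]. Lemma 4.1 is Natarajan's lemma [Natarajan, 1989, Haussler and Long, 1995], and Lemma 4.2 is the double-sample argument of Vapnik and Chervonenkis [1971].

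**Online Learning.** Experts indexed by the mistake times of a realizable learner go back to Ben-David et al. [2009], and Hanneke et al. [2023] adapted them to infinitely many labels. Lu [2024] treated binary non-uniform learning using priors over such experts. Our realizable learner applies the bandit standard optimal algorithm of Daniely et al. [2011] to one class after another.

**Bandit Feedback.** The closest precedent for our reduction is Pour et al. [2026, Theorem 5.2]. In a uniform setting with multiple correct answers, they simulate a mistake-bound learner on sets of rounds marked as mistakes and aggregate the copies with EXP4. We add a way to extract growing label lists from an arbitrary non-uniform learner, so that one prior and one run serve all hypotheses and horizons. EXP4 is due to Auer et al. [2002], and our calculation is its standard analysis with a decreasing learning rate [Bubeck and Cesa-Bianchi, 2012].

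Lemma 3.3 is a standard guessing argument; see Raman et al. [2024] and Hanneke et al. [2026a]. Our online converse combines it with subadditivity (a slightly sharper form of Lemma B.4 of HSW) and the folklore idea of following a randomized learner's most likely prediction [see Filmus et al., 2024]. All of these ingredients are proved below.

## 3 Notations, Definitions, and Preliminaries

On an example $(x_t,y_t)$, the learner sees $x_t$, guesses $\hat y_t$, and receives the bit $\mathbb I[\hat y_t\ne y_t]$. A deterministic learner is a function of the instances and feedback bits it has seen. We take it to be defined on all bit strings, extending it arbitrarily if necessary. A randomized learner also reads a random seed. Singletons in $\mathcal Y$ are measurable.

**PAC Learning.** The learner interacts with $n$ independent examples from a distribution $\mathcal D$ and outputs $\hat h:\mathcal X\to\mathcal Y$. Our proofs apply whether the instances arrive one at a time or together. Write $\operatorname{err}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$.

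**Definition 3.1.** $\mathcal H$ is *agnostically non-uniformly PAC learnable* if some learner has the following property. For all $h\in\mathcal H$ and $\epsilon,\delta>0$, there is $n_0(h,\epsilon,\delta)$ such that
$$\Pr[\operatorname{err}(\hat h)>\operatorname{err}(h)+\epsilon]\le\delta$$
for all $n\ge n_0$ and all $\mathcal D$. *Realizable* learnability requires this only when $\operatorname{err}(h)=0$.

Definition 3.2 of HSW displays $\inf_{g\in\mathcal H}\operatorname{err}(g)$ in place of $\operatorname{err}(h)$. Taken literally, that would define uniform learning and exclude their example of countably many constants, so we use the standard reading.

Like HSW, we adopt the usual measurability conventions in the PAC model. Specifically, we assume that the representatives in Section 4 can be selected measurably. The online results need no such assumption.

**Online Learning.** As in HSW, the sequence of examples is arbitrary and fixed in advance. It is *$h$-labeled* if $y_t=h(x_t)$ for all $t$.

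**Definition 3.2.** $\mathcal H$ is *realizably non-uniformly online learnable* if some learner, for each $h\in\mathcal H$, makes at most $M(h)\in\mathbb N$ expected mistakes on every $h$-labeled sequence. It is *agnostically non-uniformly online learnable* if some learner, for each $h\in\mathcal H$, satisfies
$$\sup_{(x_t,y_t)_{t\le T}}\ \mathbb E\sum_{t\le T}\big(\mathbb I[\hat y_t\ne y_t]-\mathbb I[h(x_t)\ne y_t]\big)=o(T).$$

**Combinatorial Complexity Parameters.** For a class $V$, put $V(x)=\{h(x):h\in V\}$. The size of its *effective label space* is $K(V)=\sup_x|V(x)|$.

A set of instances is *N-shattered* if two distinct labels can be assigned to each instance so that $V$ realizes every choice of one label from each pair. The *Natarajan dimension* $d_N(V)$ is the supremum of the sizes of such sets.

A *bandit tree* is a perfect tree in which each internal node carries an instance and has one outgoing edge for each label. It is *shattered* if, for each root-to-leaf path $(x_1,y_1),\dots,(x_d,y_d)$, some $h\in V$ has $h(x_t)\ne y_t$ for all $t$. The *bandit Littlestone dimension* $\operatorname{BLdim}(V)$ is the supremum of the depths of shattered trees.

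Both lower bounds use the following observation.

**Lemma 3.3.** *Suppose a randomized procedure guesses a hidden label $k$ times, hearing after each guess whether it was right. There are fewer than $2k$ labels that, when hidden, it hits with probability greater than $1/2$.*

*Proof.* Let $\Gamma$ be the random set of guesses made when every answer is "wrong." The actual run agrees with this run up to its first correct guess, so the procedure hits $y$ exactly when $y\in\Gamma$. Since $|\Gamma|\le k$, the probabilities $\Pr[y\in\Gamma]$ sum to at most $k$ over any finite set of labels. $\square$

## 4 PAC Learning

In the next two lemmas, $V$ is a class with $K(V)\le K$ and $d_N(V)\le d$, both finite.

**Lemma 4.1.** *$V$ realizes at most $(1+nK^2)^d$ label patterns on any $n$ points.*

*Proof.* We may take the points to be distinct. If $n=0$ or $d=0$, there is at most one pattern. Otherwise, induct on $n$. Let $F'$ be the set of patterns on the first $n-1$ points. For each pair of distinct labels $a,b$ available at the last point, let $F_{ab}\subseteq F'$ consist of the patterns that extend by both.

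The last point can be added to any set N-shattered by $F_{ab}$, so $F_{ab}$ has dimension at most $d-1$. A pattern with $s$ extensions lies in $\binom s2\ge s-1$ of the sets $F_{ab}$. Hence, with $u=1+(n-1)K^2$, the number of full patterns is at most
$$|F'|+\sum_{\{a,b\}}|F_{ab}|\le u^d+K^2u^{d-1}\le(u+K^2)^d.\qquad\square$$

For $S\in\mathcal X^m$, choose one *representative* in $V$ for each pattern on $S$. Let $h_S$ be the representative that agrees with $h\in V$ on $S$.

**Lemma 4.2.** *For every $h\in V$ and every distribution $\mu$ on $\mathcal X$,*
$$\mathbb E_{S\sim\mu^m}\,\mu(h_S\ne h)\le m^{-1/2}+(1+2mK^2)^d\,2^{-\sqrt m}.$$

*Proof.* Draw $m$ pairs of independent points. For each pair, toss a fair coin to send one point to $S$ and the other to $S'$. The left side is the expected fraction of $S'$ on which $h_S\ne h$.

Condition on the pairs. A fixed pattern that differs from $h$ in more than $\sqrt m$ positions agrees with $h$ on $S$ with probability at most $2^{-\sqrt m}$. Indeed, those positions must lie in different pairs and all be sent to $S'$. By Lemma 4.1 and a union bound, $h_S$ differs from $h$ in at most $\sqrt m$ positions, except with probability at most $(1+2mK^2)^d2^{-\sqrt m}$. $\square$

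*Proof of Theorem 1.2.* The implication (c)$\Rightarrow$(b) is immediate.

**(b)$\Rightarrow$(a).** Let $G_n$ consist of those $h\in\mathcal H$ for which the learner, given $n$ examples, has expected error below $1/4$ under every distribution with $\operatorname{err}(h)=0$. Taking $\epsilon=\delta=1/10$ shows that $\mathcal H=\bigcup_{n\ge1}G_n$.

Consider distributions concentrated on a single example $(x,h(x))$, and count $\hat h(x)$ as one further guess. Lemma 3.3 gives $K(G_n)<2(n+1)$.

Next, suppose $G_n$ N-shatters $2n$ points. Draw instances uniformly from these points, and draw the target uniformly from $2^{2n}$ hypotheses witnessing the shattering. With probability at least $1/2$, a test point is absent from the sample. Its label is then a fair choice between two values, independent of everything the learner saw. Some target in $G_n$ therefore has expected error at least $1/4$, a contradiction. Thus $d_N(G_n)<2n$.

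**(a)$\Rightarrow$(c).** Write $\mathcal H=\bigcup_{i\ge1}\mathcal H_i$ with nonempty pieces as in (a), and put $N_m=\sum_{i\le m}K(\mathcal H_i)^m$. Given $n$ examples, take the largest $m\ge1$ with $m+m^2N_m^2\le n$, and output anything if there is none. Note that $m\to\infty$ as $n\to\infty$.

Let $S$ be the first $m$ instances, and ignore their feedback. The candidates are the representatives of $\mathcal H_1,\dots,\mathcal H_m$ on $S$, so there are at most $N_m$ of them. Predict with each candidate on its own block of $m^2N_m$ fresh examples, and output one with the fewest mistakes.

Given $S$, each observed error rate is unbiased and has variance at most $1/(4m^2N_m)$. Summing the variances, the largest absolute estimation error $\Delta$ satisfies $\mathbb E\Delta^2\le1/(4m^2)$, so $\mathbb E\Delta\le1/(2m)$. Let $\mu$ be the instance marginal of $\mathcal D$. If $h\in\mathcal H_i$ and $m\ge i$, its representative $h_S\in\mathcal H_i$ is a candidate, and therefore
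$$\operatorname{err}(\hat h)-\operatorname{err}(h)\le2\Delta+\mu(h_S\ne h).$$
The right side is nonnegative. By Lemma 4.2 applied to $\mathcal H_i$, its expectation tends to zero uniformly in $\mathcal D$. Markov's inequality gives (c). $\square$

## 5 Adversarial Online Learning

We prove Theorem 1.1 by showing (a)$\Rightarrow$(b)$\Rightarrow$(d), and then that each of (c) and (d) implies (a). The implication (b)$\Rightarrow$(c) is immediate.

Put $r(V)=\operatorname{BLdim}(V)+1$ for nonempty $V$, and $r(\emptyset)=0$. This quantity is monotone in $V$. Let $V^{x,y}=\{h\in V:h(x)\ne y\}$. A tree with root $x$ is shattered by $V$ exactly when, for every $y$, the subtree below edge $y$ is shattered by $V^{x,y}$. Thus, for every integer $k\ge1$,
$$r(V)\le k\iff\text{for every }x\text{ there is a }y\text{ with }r(V^{x,y})<k.\tag{2}$$

### 5.1 Realizable Setting

*Proof of (a)$\Rightarrow$(b).* Write $\mathcal H=\bigcup_{i\ge1}\mathcal H_i$ with $r(\mathcal H_i)<\infty$, and start with $V=\mathcal H$. On instance $x$, take the first $i$ for which $W=V\cap\mathcal H_i$ is nonempty. Use (2) to guess a label $y$ with $r(W^{x,y})<r(W)$. If the guess is wrong, replace $V$ by $V^{x,y}$. If $V$ is empty, guess arbitrarily.

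A target $h\in\mathcal H_j$ is never removed, so $i\le j$ in every round. Each mistake therefore decreases the nonnegative integer $\sum_{i\le j}r(V\cap\mathcal H_i)$, and we may take $M(h)=\sum_{i\le j}r(\mathcal H_i)$. $\square$

### 5.2 Agnostic Setting

Let $\mathbf A$ be any deterministic learner with mistake bounds $M(h)$. We simulate it with invented feedback for two purposes.

- **Labels.** In round $t$, show $x_t$ to a fresh copy of $\mathbf A$ a total of $\lfloor\log_2t\rfloor+1$ times, always answering "wrong." Let $\Gamma_t$ be the set of its guesses.
- **Experts.** For $b\in\{0,1\}^{\mathbb N}$, run $\mathbf A$ on $x_1,\dots,x_t$ with feedback $b_1,\dots,b_{t-1}$. The advice $a_t(b)$ is its last guess if that guess lies in $\Gamma_t$, and a fixed element of $\Gamma_t$ otherwise.

Let $\pi$ be the distribution under which the bits $b_t$ are independent with $\Pr[b_t=1]=1/(t+1)$.

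---

**Algorithm 1** EXP4 over Feedback Strings

Set $L_0\equiv0$ and $\eta_t=t^{-1/2}$. For $t=1,2,\dots$:

1. Let $w_t$ be the distribution with density proportional to $e^{-\eta_tL_{t-1}}$ with respect to $\pi$.
2. Receive $x_t$ and draw $\hat y_t$ from $p_t$, where $p_t(y)=w_t\{b:a_t(b)=y\}$.
3. Receive $\ell_t=\mathbb I[\hat y_t\ne y_t]$.
4. Put $\hat\ell_t(b)=\ell_t\,\mathbb I[a_t(b)=\hat y_t]/p_t(\hat y_t)$ and $L_t=L_{t-1}+\hat\ell_t$.

---

Round $t$ depends on only the first $t-1$ bits of $b$, so all averages over experts are finite sums.

*Proof of (b)$\Rightarrow$(d) and (1).* Fix the examples, a time $T$, and $h\in\mathcal H$. Put $M=M(h)$.

We first find an expert that tracks $h$. If $t\ge2^M$, then $h(x_t)\in\Gamma_t$. Otherwise, the simulation defining $\Gamma_t$ would be a genuine $h$-labeled run with more than $M$ mistakes. Now let $b^*$ be the feedback that $\mathbf A$ would receive on $(x_t,h(x_t))_{t\le T}$, followed by zeros. It has at most $M$ ones. Among the first $T$ rounds, $a_t(b^*)=h(x_t)$ whenever $t\ge2^M$ and $b^*_t=0$. Hence
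$$\sum_{t\le T}\mathbb I[a_t(b^*)\ne y_t]\le\sum_{t\le T}\mathbb I[h(x_t)\ne y_t]+2^M+M.\tag{3}$$
The strings sharing their first $T$ bits with $b^*$ have $\pi$-mass at least
$$(T+1)^{-M}\prod_{t\le T}\frac t{t+1}=(T+1)^{-M-1}.\tag{4}$$

We next compare the algorithm with this expert. Let $Z_0=1$ and $Z_t=(\mathbb E_\pi e^{-\eta_tL_t})^{1/\eta_t}$. Then
$$Z_t=\big(\mathbb E_\pi e^{-\eta_tL_{t-1}}\big)^{1/\eta_t}\big(\mathbb E_{w_t}e^{-\eta_t\hat\ell_t}\big)^{1/\eta_t}\le Z_{t-1}\exp\Big(-\ell_t+\frac{\eta_t}{2p_t(\hat y_t)}\Big).$$
The bound on the first factor is Jensen's inequality, since the rates $\eta_t$ decrease. For the second factor, use $\mathbb E_{w_t}\hat\ell_t=\ell_t$ and $\mathbb E_{w_t}\hat\ell_t^{\,2}\le1/p_t(\hat y_t)$, together with $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $1+v\le e^v$.

By (4), $Z_T\ge(T+1)^{-(M+1)\sqrt T}e^{-L_T(b^*)}$. Comparing the two bounds and taking logarithms gives
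$$\sum_{t\le T}\ell_t\le L_T(b^*)+(M+1)\sqrt T\ln(T+1)+\sum_{t\le T}\frac{\eta_t}{2p_t(\hat y_t)}.$$

Finally, take expectations. The string $b^*$ does not depend on the algorithm's randomness, and $p_t(a_t(b^*))>0$. Given the past, $\hat\ell_t(b^*)$ therefore has mean $\mathbb I[a_t(b^*)\ne y_t]$, while $1/p_t(\hat y_t)$ has mean at most $|\Gamma_t|\le\log_2(2T)$. Since $\sum_{t\le T}\eta_t\le2\sqrt T$ and $\ln(T+1)\le\log_2(2T)$, inequality (3) yields (1). $\square$

The converse needs one more property of $r$.

**Lemma 5.1.** $r(V\cup W)\le r(V)+r(W)$.

*Proof.* We may assume that $k=r(V)+r(W)$ is finite and that $V\ne\emptyset$. Induct on $k$. For each $x$, (2) provides $y$ with $r(V^{x,y})<r(V)$. By induction and monotonicity,
$$r\big((V\cup W)^{x,y}\big)\le r(V^{x,y})+r(W^{x,y})<k.$$
Now apply (2) again. $\square$

*Proof that each of (c) and (d) implies (a).* Fix the learner. Let $G_T$ consist of those $h\in\mathcal H$ for which it makes fewer than $T/2$ expected mistakes on every $h$-labeled sequence of length $T$. Either assumption gives $\mathcal H=\bigcup_{T\ge1}G_T$. Fix $T$, and write $G=G_T$ and $K=2T$. It suffices to show that $r(G)<K^T$.

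If $h\in G$ and the example $(x,h(x))$ is repeated $T$ times, the learner must be right at least once with probability greater than $1/2$. Lemma 3.3 gives $|G(x)|<K$ for every $x$.

Call a sequence $\sigma$ of examples *hard* if the learner, run on $\sigma$, errs in each round with probability at least $1/2$. Let $G[\sigma]$ be the set of hypotheses in $G$ consistent with $\sigma$. We claim that, for $0\le j\le T$,
$$r(G[\sigma])<K^j\quad\text{for every hard }\sigma\text{ of length }T-j.\tag{5}$$

For $j=0$, the definition of $G$ makes $G[\sigma]$ empty. Assume (5) for some $j<T$, let $\sigma$ be hard of length $T-j-1$, and fix $x$. After running on $\sigma$ and seeing $x$, the learner guesses at most one label with probability greater than $1/2$. Call it $y$, choosing $y$ arbitrarily if there is none. Appending $(x,y')$ to $\sigma$ then gives a hard sequence for every $y'\ne y$. By Lemma 5.1 and induction,
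$$r\big(G[\sigma]^{x,y}\big)\le\sum_{y'\in G(x)\setminus\{y\}}r\big(G[\sigma,(x,y')]\big)\le K(K^j-1)<K^{j+1}-1.$$
As $x$ was arbitrary, (2) gives $r(G[\sigma])\le K^{j+1}-1$. This proves (5). The empty sequence is hard, so $r(G)<K^T$. $\square$

## 6 Conclusion, Discussion, and Future Directions

Both characterizations can be proved directly with bandit feedback. The online proof uses only the recursion (2), a guessing argument, and one exponential-weights calculation. It also shows that a weak assumption suffices for learnability: each target needs only one horizon at which the learner's expected error rate is below one half on all sequences.

Brevity has a cost in two estimates that are not part of the theorems. The dimension bound $(2T)^T$ is much weaker than the polynomial bound obtained through Raman et al. [2024], and our PAC learner makes no attempt to economize on samples. It would be interesting to know whether an equally short argument can replace the term $2^{M(h)}$ in (1) by a polynomial while keeping regret $\tilde O(\sqrt T)$.

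## A Examples

The following is Proposition 1.4 of HSW. The construction is theirs, with finite sets in place of countable sequences.

**Proposition A.1.** *Some class with countably many labels is online learnable with one mistake under full supervision, but is not non-uniformly PAC learnable under bandit feedback.*

*Proof.* Let the instances be the finite subsets of $\mathbb R$. For $z\in\mathbb R$, put $h_z(S)=i$ if $z$ is the $i$-th smallest element of $S$, and $h_z(S)=0$ if $z\notin S$. Under full supervision, predict $0$ until the first mistake, at which point the label identifies $z$.

Any $k$ distinct hypotheses $h_{z_1},\dots,h_{z_k}$ take $k$ distinct values at $\{z_1,\dots,z_k\}$. Every subclass with finite effective label space is therefore finite. Countably many such subclasses cannot cover this uncountable class, so Theorem 1.2 rules out learnability. $\square$
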